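\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\I{\mathbf{1}}
\def\sgn{\operatorname{sgn}}
\def\Var{\operatorname{Var}}
\allowdisplaybreaks

\title{\bf\Large The Exact Berry--Esseen Rate of the Best-Choice Rerandomization using the Mahalanobis Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best-choice rerandomization draws $T$ complete randomizations of $n$ units and implements the one that best balances $K$ covariates. Wang and Li (2023) approximated the distribution of the difference-in-means estimator under this design with an error bound of order $T/\sqrt n$ at best, and asked whether the resulting restriction on $T$ can be relaxed. We determine the exact worst-case order of the error for every fixed $K$. Over bounded finite populations it is $n^{-1/2}+T^{2/K}/n$, capped at one, except that for $K=2$ the second term carries a logarithmic factor, which cannot be removed. The upper bound holds at every sample size, involves only third moments, and assumes no smoothness of the covariates. In particular, for $K\ne2$, trying up to $n^{K/4}$ randomizations leaves the classical rate $n^{-1/2}$ intact. We further show that $n^{K/4}$ is the only order of $T$ at which the estimator approaches, uniformly and at that rate, the Gaussian law associated with perfectly balanced covariates.
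\end{abstract}

\noindent{\bf Keywords}: design-based inference; optimal rerandomization; Berry--Esseen bound; lattice points.

\section{Introduction}

Since Fisher (1935), the physical act of randomization has served as a basis for causal inference that needs no model for the outcomes. A completely randomized experiment (CRE) balances covariates only on average, however, and experimenters often randomize again to improve the balance. Bruhn and McKenzie (2009) documented two ways of doing so. One redraws the assignment until its imbalance falls below a threshold. It was formalized by Morgan and Rubin (2012), and its large-sample theory is due to Li, Ding and Rubin (2018) and Wang and Li (2022). The other, the \emph{best-choice rerandomization}, draws $T$ assignments and keeps the most balanced one.

The closest work to ours is Wang and Li (2023), who developed the design-based theory of the second design with the Mahalanobis distance. Their main theorem approximates the law of the difference-in-means estimator with error at most $2T\Delta_n$, where $\Delta_n$ is the error of the Gaussian approximation over convex sets under the CRE. As $\Delta_n$ is of order $n^{-1/2}$ even for very regular populations, this requires $T=o(\sqrt n)$, which excludes common choices such as a thousand tries for a thousand units. They left open whether the requirement can be relaxed. Han and Wang (2026) impose an analogous requirement for threshold designs. Ling (2026) and Zhilova (2026) have recently sharpened Berry--Esseen bounds over convex sets, but no improvement of $\Delta_n$ can affect the factor $T$.

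In this paper we find the true dependence on $T$ for each fixed number $K$ of covariates. For bounded populations and $K\ne 2$, the bound $T/\sqrt n$ can be replaced by
\[
n^{-1/2}+T^{2/K}/n ,
\]
and both terms are necessary. For $K=2$ the second term becomes $(T/n)\log(n/T)$. The cost of selection is therefore added to the usual Berry--Esseen error instead of multiplying it. This is an improvement even with a single covariate.

A second question is which $T$ to use. More tries bring the approximating law closer to the Gaussian law of a perfectly balanced design, but eventually make the approximation less accurate. Because our upper and lower bounds match, they locate the best compromise up to constants.

Our proofs draw on several earlier ideas. We use the integral formula of Erd\H{o}s and R\'enyi (1959) for simple random sampling, and we control the set where a characteristic function is large in the manner of Esseen (1945) and Hal\'asz (1977). The link between errors of order $1/n$ for quadratic forms and lattice point problems was developed by Bentkus and G\"otze (1997) and G\"otze and Zaitsev (2014). Grebennikov and Kwan (2025) reduce related anticoncentration problems to lattice point counting. Our arithmetic input is an upper bound of Eskin, Margulis and Mozes (1998).

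Section 2 sets up the problem. Section 3 gives the upper and lower bounds, Section 4 derives the optimal number of tries, and Section 5 discusses limitations. All proofs are in the supplementary material.

\section{Framework and Notation}

\subsection{Potential outcomes, covariates and the design}

There are $n$ units, of which $n_1=nr_1$ are treated and $n_0=nr_0$ are controls. Unit $i$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and a fixed covariate vector $x_i\in\R^K$. The estimand is $\tau=n^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$. Under the CRE, the assignment $Z\in\{0,1\}^n$ is uniform among vectors with $n_1$ ones.

Let $\hat\tau$ and $\hat\tau_x$ be the treated-minus-control differences in means of the observed outcomes and of the covariates. Let $V$ be the covariance matrix of $(\hat\tau,\hat\tau_x^\top)^\top$ under the CRE, with blocks $V_{\tau\tau},V_{\tau x},V_{x\tau},V_{xx}$. We assume throughout that $V$ is nonsingular. The Mahalanobis distance and the squared multiple correlation are
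\[
M=\hat\tau_x^\top V_{xx}^{-1}\hat\tau_x,\qquad R^2=V_{\tau x}V_{xx}^{-1}V_{x\tau}/V_{\tau\tau}.
\]
The best-choice rerandomization draws $T$ independent assignments from the CRE and selects one with the smallest $M$, breaking ties uniformly at random. Write $\hat\tau_{(1)}$ for the resulting estimator.

\subsection{The approximating distribution and the existing bound}

Let $L_{K,T}$ be the first coordinate of the shortest of $T$ independent $\mathcal N(0,I_K)$ vectors, let $v_{K,T}$ be its variance, and let $\varepsilon_0\sim\mathcal N(0,1)$ be independent of it. We study
\[
D_n=\sup_{x\in\R}\Big|\pr\{V_{\tau\tau}^{-1/2}(\hat\tau_{(1)}-\tau)\le x\}-\pr\big(\sqrt{1-R^2}\,\varepsilon_0+\sqrt{R^2}\,L_{K,T}\le x\big)\Big|.
\]
The approximating law has variance $\sigma^2=1-R^2+R^2v_{K,T}$.

Put $u_i=(r_0Y_i(1)+r_1Y_i(0),x_i^\top)^\top$, with mean $\bar u$ and covariance $S_u^2=(n-1)^{-1}\sum_i(u_i-\bar u)(u_i-\bar u)^\top$. Then $V=S_u^2/(nr_1r_0)$. With $|\cdot|$ the Euclidean norm, the relevant third moment is
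\[
\gamma_n=\frac{(K+1)^{1/4}}{\sqrt{nr_1r_0}}\cdot\frac1n\sum_{i=1}^n|S_u^{-1}(u_i-\bar u)|^3 .
\]
Let $\Delta_n$ be the largest discrepancy, over measurable convex sets, between $\mathcal N(0,I_{K+1})$ and the CRE law of $V^{-1/2}(\hat\tau-\tau,\hat\tau_x^\top)^\top$. It is known that
\begin{equation}\label{old}
D_n\le 2T\Delta_n,\qquad \Delta_n\le C_K\gamma_n,
\end{equation}
where $C_K$ depends only on $K$. The first inequality is from Wang and Li (2023, Theorems 1 and 2). The second is Theorem 1(i) of Wang and Li (2022), which rests on Bolthausen and G\"otze (1993).

\section{Sharp asymptotic theory for the best-choice rerandomization}

\subsection{Upper bound on the approximation error}

For $x>0$, define the increasing function
\[
\omega_K(x)=\begin{cases}x^2,&K\ne2,\\ x^2\log(e+1/x),&K=2.\end{cases}
\]

\begin{theorem}\label{upper}
For every finite population and every $T\ge1$,
\[
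D_n\le C\Big\{\frac{\gamma_n}{\sigma}+\omega_K\big(T^{1/K}\gamma_n\big)\Big\}.
\]
If $K\ge2$, the constant $C$ depends only on $K$. If $K=1$, it depends only on a positive lower bound for $r_1r_0$.
\end{theorem}

Theorem \ref{upper} uses the same moment as \eqref{old}. Since $\sigma^2\ge1-R^2$, its first term stays of order $\gamma_n$ for all $T$ unless the covariates explain nearly all of the outcome variation. To read off rates, consider the following setting.

\begin{condition}\label{cond}
$K$ is fixed, $r_1r_0$ and $1-R^2$ are bounded away from zero, and $\gamma_n=O(n^{-1/2})$.
\end{condition}

Define $T_n^*=n^{K/4}$ if $K\ne2$, and $T_n^*=(n/\log n)^{1/2}$ if $K=2$. Substitution in Theorem \ref{upper} gives the following.

\begin{corollary}\label{cor}
Under Condition \ref{cond}, $D_n\to0$ if $T=o(n^{K/2})$, and $D_n=O(n^{-1/2})$ if $T=O(T_n^*)$.
\end{corollary}

From \eqref{old}, these two conclusions would need $T=o(n^{1/2})$ and $T=O(1)$, respectively.

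\subsection{Lower bound on the approximation error}

For even $n$, let $\mathcal P_n(R^2)$ be the class of populations with $n_1=n_0$, with the given value of $R^2$, and with $\max_i|S_u^{-1}(u_i-\bar u)|^2\le8(K+1)$. On this class $\gamma_n\asymp n^{-1/2}$. Fix $\bar R^2\in(0,1)$, and let $\mathcal P_n$ be the union of these classes over $R^2\le\bar R^2$.

\begin{theorem}\label{lower}
For each $K\ge1$ there are $c>0$ and $n_K$ such that, for all even $n\ge n_K$ and all $T\ge1$,
\begin{itemize}
\item[(i)] $\sup_{\mathcal P_n(R^2)}D_n\ge c\min\{1,(\sigma\sqrt n)^{-1}\}$ for every $R^2\in[0,1)$;
\item[(ii)] $\sup_{\mathcal P_n(0)}D_n\ge c\min\{1,\omega_K(T^{1/K}/\sqrt n)\}$.
\end{itemize}
Consequently, with constants depending only on $K$ and $\bar R^2$,
\[
\sup_{\mathcal P_n}D_n\asymp\min\big\{1,\ n^{-1/2}+\omega_K(T^{1/K}/\sqrt n)\big\}.
\]
\end{theorem}

Thus neither range in Corollary \ref{cor} can be enlarged.

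\begin{remark}
The rate can be understood as follows. With integer covariates, the selected imbalance is a lattice point of length about $\rho=\sqrt n\,T^{-1/K}$. For $K\ge3$, the two best draws lie on the same sphere with probability of order $\rho^{-2}$, and for $K=2$ with probability of order $\rho^{-2}\log\rho$. A minute perturbation of the covariates can make the outcomes decide such ties. For $K=1$, ties have probability of order $\rho^{-1}$, but their leading effect cancels by symmetry. Theorem \ref{upper} shows that no population does worse than this.
\end{remark}

\section{Optimal number of tries}

Perfect balance corresponds to the law $\mathcal N(0,1-R^2)$. Let
\[
D_n^*=\sup_{x\in\R}\Big|\pr\{V_{\tau\tau}^{-1/2}(\hat\tau_{(1)}-\tau)\le x\}-\pr\big(\sqrt{1-R^2}\,\varepsilon_0\le x\big)\Big|.
\]
Wang and Li (2023, Theorem 4) gave conditions under which $D_n^*\to0$. The next theorem gives its exact order.

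\begin{theorem}\label{ideal}
For all even $n\ge n_K$ and all $T\ge1$, with constants depending only on $K$ and $\bar R^2$,
\[
\sup_{\mathcal P_n}D_n^*\asymp\min\big\{1,\ T^{-2/K}+\omega_K(T^{1/K}/\sqrt n)\big\}.
\]
The minimum over $T$ has order $n^{-1/2}$ if $K\ne2$ and $(\log n/n)^{1/2}$ if $K=2$. This order is attained if and only if $T\asymp T_n^*$.
\end{theorem}

Below $T_n^*$, the remaining covariate imbalance dominates the error. Above it, the selection may respond to fine features of the covariates. For $n=1000$ and $K=6$, $T_n^*$ is about $3\times10^4$, whereas $\sqrt n$ is about $32$. Our constants are not explicit, so these numbers indicate scale only.

\section{Discussion}

We have determined, for every fixed $K$, the worst-case error of the approximation of Wang and Li (2023) and the number of tries that best mimics perfect balance. We have not tracked how the constants grow with $K$, so Theorem \ref{upper} does not supersede \eqref{old} when $K$ grows quickly with $n$. We also do not know whether the dependence on $r_1r_0$ is needed for $K=1$. Exact rates for studentized estimators remain to be found.

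\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item V. Bentkus and F. G\"otze. Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. \emph{Probab. Theory Related Fields}, 109:367--416, 1997.
\item E. Bolthausen and F. G\"otze. The rate of convergence for multivariate sampling statistics. \emph{Ann. Statist.}, 21:1692--1710, 1993.
\item M. Bruhn and D. McKenzie. In pursuit of balance: Randomization in practice in development field experiments. \emph{Amer. Econ. J. Appl. Econ.}, 1:200--232, 2009.
\item P. Erd\H{o}s and A. R\'enyi. On the central limit theorem for samples from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 4:49--61, 1959.
\item A. Eskin, G. Margulis and S. Mozes. Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture. \emph{Ann. of Math.}, 147:93--141, 1998.
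\item C.-G. Esseen. Fourier analysis of distribution functions. \emph{Acta Math.}, 77:1--125, 1945.
\item R. A. Fisher. \emph{The Design of Experiments}. Oliver and Boyd, 1935.
\item F. G\"otze and A. Yu. Zaitsev. Explicit rates of approximation in the CLT for quadratic forms. \emph{Ann. Probab.}, 42:354--397, 2014.
\item A. Grebennikov and M. Kwan. Geometric Littlewood--Offord problems via lattice point counting. arXiv:2505.24699, 2025.
\item G. Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.}, 8:197--211, 1977.
\item T. Han and Y. Wang. Rerandomization for quantile treatment effects. arXiv:2601.12540, 2026.
\item X. Li, P. Ding and D. B. Rubin. Asymptotic theory of rerandomization in treatment--control experiments. \emph{Proc. Natl. Acad. Sci.}, 115:9157--9162, 2018.
\item Z. Ling. The multivariate Berry--Esseen theorem with an absolute constant. arXiv:2611.02195, 2026.
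\item K. L. Morgan and D. B. Rubin. Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.}, 40:1263--1282, 2012.
\item E. M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\item Y. Wang and X. Li. Rerandomization with diminishing covariate imbalance and diverging number of covariates. \emph{Ann. Statist.}, 50:3439--3465, 2022.
\item Y. Wang and X. Li. Asymptotic theory of the best-choice rerandomization using the Mahalanobis distance. arXiv:2312.02513, 2023.
\item M. Zhilova. Sharp and explicit Berry--Esseen inequalities over convex sets. arXiv:2611.13106, 2026.
\end{list}

\newpage
\begin{center}\bf\LARGE Supplementary Material\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Technical lemmas and their proofs}

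Write $p=r_1$, $q=r_0$ and $\gamma=\gamma_n$. We may assume $\gamma\le1$. The positive constants $c,C$, and those in $\lesssim$, may change from line to line and depend only on $K$ unless stated otherwise.

Let $a_i$ be $(npq)^{-1/2}S_u^{-1}(u_i-\bar u)$, transformed by a common orthogonal matrix. We choose this matrix so that $U=(W,S)=\sum_iZ_ia_i\in\R\times\R^K$ satisfies
\[
M=|S|^2,\qquad V_{\tau\tau}^{-1/2}(\hat\tau-\tau)=G\equiv\alpha W+\beta S_1,\qquad \alpha=\sqrt{1-R^2},\quad\beta=\sqrt{R^2}.
\]
Then
\[
\sum_ia_i=0,\qquad pq\sum_ia_ia_i^\top=(1-1/n)I,\qquad pq\sum_i|a_i|^3\le\gamma,\qquad (npq)^{-1/2}\le\gamma,
\]
the last by Jensen's inequality. The symbols $\pr$ and $\E$ refer to the CRE, and $\tilde\E$ is the expectation when $U$ is standard Gaussian. Fix $x_*\in\R$ and let $H=\{G\le x_*\}$. All bounds will be uniform in $x_*$.

For $\zeta=(t,\xi)\in\R\times\R^K$, put
\[
f(\zeta)=\E e^{i\zeta\cdot U},\qquad\delta(\zeta)=f(\zeta)-e^{-|\zeta|^2/2},\qquad
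\Psi(\zeta)=\frac{pq}{n}\sum_{j,k}\{1-\cos\zeta\cdot(a_j-a_k)\}.
\]

\begin{lemma}\label{cf}
\begin{itemize}
\item[(i)] $\sqrt\Psi$ is even and subadditive, and $\Psi(\zeta)\le|\zeta|^2$. If $|\zeta|\le1/(8\gamma)$, then $\Psi(\zeta)\ge|\zeta|^2/4$.
\item[(ii)] $|f(\zeta)|+e^{-|\zeta|^2/2}\lesssim e^{-\Psi(\zeta)/4}$ for all $\zeta$.
\item[(iii)] $|\delta(\zeta)|+|\nabla\delta(\zeta)|\lesssim\gamma e^{-c|\zeta|^2}$ for $|\zeta|\le1/(8\gamma)$.
\item[(iv)] For each fixed $c>0$, the integral of $e^{-c\Psi}$ over any ball of radius $O(1/\gamma)$ in $\R^{K+1}$ is $O(1)$. So is the integral of $e^{-c\Psi(t,\cdot)}$ over any such ball in $\R^K$, for every $t$.
\item[(v)] An orthogonal projection of $U$ onto $d$ dimensions lies in any given ball of radius $\gamma$ with probability $O(\gamma^d)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Up to a factor, $\sqrt{\Psi(\zeta)}$ is the $\ell^2$ norm of the numbers $1-e^{i\zeta\cdot(a_j-a_k)}$, which gives subadditivity. The inequalities $x^2/2-|x|^3/6\le1-\cos x\le x^2/2$ give $|\zeta|^2/2-\frac43\gamma|\zeta|^3\le\Psi\le|\zeta|^2$.

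(ii) Let $\psi$ be the characteristic function of a centered Bernoulli$(p)$ variable. Put $N=\sqrt{npq}$, $b_j=(a_j,1/N)$, and $g(z)=\prod_j\psi(z\cdot b_j)$ for $z=(\zeta,\theta)$. Conditioning independent Bernoulli variables on their sum gives the Erd\H{o}s--R\'enyi formula
\begin{equation}\label{er}
f(\zeta)=\int_{-\pi N}^{\pi N}g(\zeta,\theta)\,d\theta\Big/\int_{-\pi N}^{\pi N}g(0,\theta)\,d\theta .
\end{equation}
The denominator is $2\pi N\,\pr\{\mathrm{Bin}(n,p)=np\}\asymp1$ by Stirling's formula. Also $|g|\le e^{-\Psi_0}$, where $\Psi_0(z)=pq\sum_j(1-\cos z\cdot b_j)$.

Write $n^{-1}\sum_je^{i\zeta\cdot a_j}=\lambda e^{i\vartheta}$ with $\lambda\in[0,1]$, and put $x=\theta/N+\vartheta$. Then $\Psi=N^2(1-\lambda^2)$ and
\begin{equation}\label{psi0}
\Psi_0=N^2(1-\lambda\cos x)\ge\tfrac14\Psi+\tfrac14N^2(1-\cos x),
\end{equation}
because $1-\lambda\cos x$ is at least both $(1-\lambda^2)/2$ and $(1-\cos x)/2$. Integrating over $\theta$ gives $|f|\lesssim e^{-\Psi/4}$. This argument applies to any simple random sample sum, whether or not it is standardized. The Gaussian term is covered by (i).

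(iii) Let $|\zeta|\le1/(8\gamma)$ and $|\theta|\le\pi N$. By \eqref{psi0} and (i), $\Psi_0(z)\gtrsim|\zeta|^2$. By subadditivity of $\sqrt{\Psi_0}$, we have $|\theta|\lesssim\sqrt{\Psi_0(0,\theta)}\le\sqrt{\Psi_0(z)}+|\zeta|$. Hence $\Psi_0(z)\ge c|z|^2$.

Next, $\psi'(x)=-pqx\psi(x)+O(pqx^2)$ for all real $x$, and the product $g$ with one factor omitted is $O(e^{-\Psi_0})$. Since $pq\sum_jb_jb_j^\top=I+O(1/n)$ and $pq\sum_j|b_j|^3\lesssim\gamma$,
\[
\nabla g(z)+zg(z)=O(\gamma e^{-c|z|^2}).
\]
Integrating the derivative of $u\mapsto e^{u^2|z|^2/2}g(uz)$ over $[0,1]$ shows that $g(z)-e^{-|z|^2/2}=O(\gamma e^{-c|z|^2})$. The display then gives the same bound for the gradient of this difference. Insert these bounds in \eqref{er}. The Gaussian integral over $|\theta|>\pi N$ is $O(\gamma)$, and (iii) follows.

(iv) Cover the ball by $O(1)$ cubes of diameter $1/(8\gamma)$. If $\zeta_0$ minimizes $\Psi$ on a cube, then $|\zeta-\zeta_0|/2\le\sqrt{\Psi(\zeta-\zeta_0)}\le2\sqrt{\Psi(\zeta)}$ on that cube. So the integral is bounded by a Gaussian integral.

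(v) Esseen's concentration inequality bounds the probability by $C\gamma^d\int|f|$, with the integral over $|\zeta|\le1/(8\gamma)$ in the $d$-dimensional subspace. Now use (i) and (ii).
\end{proof}

For smoothing, let $\eta\in\R^K$ and $\eta_1\in\R$ be symmetric and independent of everything else, with Schwartz densities and with characteristic functions supported in the unit ball.

Let $h(x)=\pr(x+\eta_1/t_0\le x_0)$ for some $t_0>0$ and $x_0\in\R$. Let $m$ be a finite complex measure on $\R$ with a first moment, and let $J(t)=\int e^{itx}\,dm$. The inversion formula
\[
h(x)=\frac12-\frac1{2\pi i}\,\mathrm{p.v.}\!\int e^{it(x-x_0)}\,\E e^{it\eta_1/t_0}\,\frac{dt}t
\]
and the boundedness of Dirichlet integrals give, for every $t_1>0$,
\begin{equation}\label{inv}
\Big|\int h\,dm\Big|\lesssim|J(0)|+\int_{|t|\le\min(t_0,t_1)}|J(t)-J(0)|\frac{dt}{|t|}+\int_{t_1<|t|\le t_0}|J(t)|\frac{dt}{|t|}.
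\end{equation}
For $|t|\le1$, the difference $|f(t,\xi)-f(0,\xi)|$ is at most $|t|$. It is also $O(e^{-c\Psi(0,\xi)})$ by Lemma \ref{cf}(i) and (ii). The same holds for the Gaussian characteristic function. Taking geometric means,
\begin{equation}\label{holder}
|f(t,\xi)-f(0,\xi)|+|\delta(t,\xi)-\delta(0,\xi)|\lesssim|t|^{1/2}e^{-c\Psi(0,\xi)}\qquad(|t|\le1).
\end{equation}

Let $F$, $F^\circ$ and $\tilde F$ be the distribution functions of $|S|$, $|S+8\gamma\eta|$ and $\chi_K$, respectively. Put $\bar F(s)=\{F(s-)+F(s)\}/2$.

\begin{lemma}\label{ball}
For all $s\ge0$, $|F^\circ(s)-\tilde F(s)|\lesssim\gamma s^K$ and
\[
|F(s)-\tilde F(s)|+|F(s-)-\tilde F(s)|\lesssim\gamma\{\min(s,1)+\gamma\}^{K-1}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{cf}(iii), the characteristic function of $S+8\gamma\eta$ is within $O(\gamma)$ of the Gaussian one in $L^1$. So the densities differ by $O(\gamma)$, which gives the first bound. By Lemma \ref{cf}(v), $\pr(||S|-s|\le8\gamma|\eta|)\lesssim\gamma(s+\gamma)^{K-1}$, which gives the second bound for $s\le1$. For $s>1$, use $\Delta_n\lesssim\gamma$.
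\end{proof}

Put $r_T=T^{-1/K}$ and $\phi_j(x)=\{1-\tilde F(r_T|x|)\}^{T-j}$ for $x\in\R^K$ and $j=1,2$. Fourier transforms are defined by $\hat\phi(\lambda)=\int\phi(x)e^{-i\lambda\cdot x}dx$.

\begin{lemma}\label{weight}
For all $T\ge1$, we have $v_{K,T}\asymp r_T^2$, $\pr(|L_{K,T}|\ge cr_T)\ge c$ and $\sigma\asymp\alpha+\beta r_T\asymp\alpha+r_T$. If $T$ exceeds a constant $T_0$, then for $1\le l\le3K+1$ and $x\neq0$,
\[
\phi_j(x)\lesssim e^{-c|x|},\qquad|\nabla^l\phi_j(x)|\lesssim|x|^{K-l}e^{-c|x|},\qquad|\hat\phi_1(\lambda)|+|\nabla\hat\phi_1(\lambda)|\lesssim(1+|\lambda|)^{-K-1}.
\]
\end{lemma}

\begin{proof}
Since $-\log\{1-\tilde F(s)\}\gtrsim\min(s^K,s)$, we have $\{1-\tilde F(r_Ts)\}^{T/2}\lesssim e^{-cs}$. Also $\{1-\tilde F(r_T)\}^T\ge c$. The shortest of $T$ Gaussian vectors has a uniform direction, independent of its length, and its length has survival function $(1-\tilde F)^T$. This gives the first claims.

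The derivative bounds follow from the chain rule and $|\tilde F^{(l)}(s)|\lesssim s^{K-l}$ for $l\ge0$. For the Fourier bound, subtract from $\phi_1$ a fixed smooth bump equal to one on the unit ball. The remainder is a sum of two parts. The first has exponentially decaying derivatives. The second is a sum of pieces supported on $|x|\asymp2^{-k}$, $k\ge0$, whose $l$th derivatives are $O(2^{-k(K-l)})$ for $0\le l\le 2K+1$. Hence
\[
|\hat\phi_1(\lambda)|\lesssim\sum_{k\ge0}2^{-2Kk}(1+2^{-k}|\lambda|)^{-2K-1}\lesssim(1+|\lambda|)^{-2K}.
\]
The same argument applies to $x\phi_1(x)$.
\end{proof}

\section{Proof for the upper bound}

We will expand the selection probability around its Gaussian value. This leaves a term linear in the law of $U$ and a term involving two independent draws. We bound these two terms first.

\subsection{The linear term}

\begin{lemma}\label{linear}
If $T\ge T_0$ and $r_T\ge\gamma$, then $T\,|(\E-\tilde\E)\{\phi_1(S/r_T)\I_H\}|\lesssim\gamma/\sigma+(\gamma/r_T)^2$.
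\end{lemma}

\begin{proof}
Write $r=r_T$, $\rho=r/\gamma$, $\varsigma=\alpha+r\asymp\sigma$ and $t_0=1/(32\gamma)$. Let $h(x)=\pr(x+\eta_1/t_0\le x_*)$. Apply Lemma \ref{cf}(v) to $U$ and to $(G,S_2,\dots,S_K)$. For a cube $Q$ of side $r$ and $u\ge\gamma$, this gives
\[
\pr(S\in Q,\ |G-x_*|\le u)\lesssim\min(r^Ku/\alpha,\ r^{K-1}u)\lesssim r^Ku/\varsigma .
\]
The Gaussian law obeys the same bound. As $T=r^{-K}$, replacing $\I_H$ by $h(G)$ costs $O(\gamma/\varsigma)$.

We now apply \eqref{inv} with $t_1=1/\varsigma$ to
\[
J(t)=r^{-K}(\E-\tilde\E)\{\phi_1(S/r)e^{itG}\}=(2\pi)^{-K}\int\hat\phi_1(r\xi-r\beta te_1)\,\delta(\alpha t,\xi)\,d\xi,
\]
where $e_1$ is the first coordinate vector. Let $J_0$ and $J_1$ be the parts from $|\xi|\le2t_0$ and $|\xi|>2t_0$, and let $|t|\le t_0$.

By Lemmas \ref{cf}(iii) and \ref{weight}, $|J_0'(t)|\lesssim\gamma\varsigma$ and
\[
|J_0(t)|\lesssim\gamma e^{-c\alpha^2t^2}(1+r\beta|t|)^{-2}\lesssim\gamma(1+\varsigma|t|)^{-2}.
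\]
So $J_0$ contributes $O(\gamma)$.

In $J_1$, both $\hat\phi_1$ and its gradient are $O(\rho^{-2}|\gamma\xi|^{-K-1})$. Sum over cubes of side $1/\gamma$, using Lemma \ref{cf}(ii), (iv) and \eqref{holder}. We get $|J_1(0)|\lesssim\rho^{-2}$, and
\[
|J_1(t)-J_1(0)|\lesssim\rho^{-2}(\varsigma|t|)^{1/2}\quad(|t|\le t_1),\qquad\int_{|t|\le t_0}|J_1|\lesssim\rho^{-2}\min(1/\alpha,1/\gamma).
\]
So $J_1$ contributes $O(\rho^{-2}\{1+\varsigma\min(1/\alpha,1/\gamma)\})$. This is $O(\rho^{-2})$ if $\alpha\ge r$, and $O(1/\rho)=O(\gamma/\varsigma)$ if $\alpha<r$.
\end{proof}

\subsection{The two-draw term when $K\ge2$}

We need two lemmas on lattices. Call $\Gamma=A\Z^K$ \emph{regular} if $\|A\|+\|A^{-1}\|\le C$.

\begin{lemma}\label{lattice}
There is a random regular lattice $\Gamma$ such that, for each $\xi\in\R^K$, with probability at least $3/4$,
\[
\operatorname{dist}(\gamma\xi,\Gamma)\le C\gamma\sqrt{\Psi(0,\xi)}.
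\]
\end{lemma}

\begin{proof}
Let $d_{jk}\in\R^K$ be the $S$-part of $a_j-a_k$. Let $\mu$ give mass $(pq/n)|d_{jk}|^2$ to each $d_{jk}$, and write $e=d/|d|$. Then $\int ee^\top d\mu=2(1-1/n)I$ and $\int|d|\,d\mu\le8\gamma$. The set $|d|>16\gamma$ therefore has mass at most $1/2$.

Remove this set and normalize. The resulting random vector $d$ satisfies $\E ee^\top\succeq I/(4K)$ and
\[
\E\{(1-\cos\xi\cdot d)/|d|^2\}\lesssim\Psi(0,\xi).
\]
Let $d^*$ be a positive integer multiple of $d$ with length in $[16\gamma,32\gamma]$. Since $1-\cos jx\le j^2(1-\cos x)$, we get $\E(1-\cos\xi\cdot d^*)\lesssim\gamma^2\Psi(0,\xi)$.

Take $K$ independent copies $d_1^*,\dots,d_K^*$. The squared determinant of their directions is at most $1$ and has mean $K!\det(\E ee^\top)\ge c$. So it exceeds $c/2$ with probability at least $c/2$. Condition on this event, and let
\[
\Gamma=\{y:\ y\cdot d_k^*/\gamma\in2\pi\Z\text{ for all }k\}.
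\]
This lattice is regular, and $\operatorname{dist}(\gamma\xi,\Gamma)^2\lesssim\sum_k(1-\cos\xi\cdot d_k^*)$. Markov's inequality completes the proof.
\end{proof}

Put $\ell(L)=\log(e+L)$ if $K=2$, and $\ell(L)=1$ if $K\ge3$. We use the following case of Eskin, Margulis and Mozes (1998, Theorem 2.3). Let $Q$ range over a compact set of quadratic forms of signature $(K,K)$ and discriminant $\pm1$, and let $I$ be a bounded interval. Then
\[
\#\{z\in\Z^{2K}:|z|\le L,\ Q(z)\in I\}=O\{L^{2K-2}\ell(L)\},
\]
uniformly in $Q$ and $L\ge1$. In particular, every regular $\Gamma$ satisfies
\begin{equation}\label{emm}
\#\{(m,m')\in\Gamma^2:\ |m|,|m'|\le L,\ \big||m|^2-|m'|^2\big|<1\}\lesssim L^{2K-2}\ell(L).
\end{equation}

\begin{lemma}\label{count}
Let $\Gamma$ be regular and $\rho\ge1$. For $m,m'\in\Gamma$, write $x=\rho\big||m|-|m'|\big|$, and let $\Theta(x)=x/(1+x)^3$. Then
\begin{itemize}
\item[(i)] $\sum_{|m|,|m'|\le L}(1+x)^{-2}\lesssim L^{2K-2}\ell(L)$ for $1\le L\le C\rho$;
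\item[(ii)] $\sum_{|m|,|m'|\le C\rho}(1+|m|+|m'|)^{-K}\Theta(x)\lesssim\rho^{K-2}\ell(\rho)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Here $x\gtrsim\big||m|^2-|m'|^2\big|$. Let $N_j$ count the $m$ with $|m|\le L$ and $j\le|m|^2<j+1$. The sum is $\lesssim\sum_{j,k}N_jN_k(1+|j-k|)^{-2}\lesssim\sum_jN_j^2$, and \eqref{emm} applies.

(ii) For $K\ge3$, sum (i) over dyadic $L$. For $K=2$ this would lose a logarithm, so we use the vanishing of $\Theta$ at zero.

Put $y=m-m'$ and $z=m+m'$. Only terms with $y\cdot z\ne0$ count, and by symmetry we may take $|y|\le|z|$. With $\theta=|y\cdot z|/(|y||z|)$, the summand is $\lesssim|z|^{-2}\Theta(\rho\theta|y|)$. Write $y=jy_0$ and $z=kz_0$, with $j,k\ge1$ and $y_0,z_0$ primitive in $\Gamma$. The sum of $|z|^{-2}$ over $k$ is $\lesssim1/\{|z_0|\max(j|y_0|,|z_0|)\}$. Moreover, for $u>0$,
\[
\sum_j\Theta(ju)/j\lesssim(1+u)^{-2},\qquad\sum_j\Theta(ju)\lesssim u^{-1}(1+u)^{-1}.
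\]
Take $u=\rho\theta|y_0|$, and use the first bound if $\rho\theta|z_0|\le1$ and the second otherwise. The total for the pair $(y_0,z_0)$ is then
\[
\lesssim\frac1{|y_0||z_0|(1+\rho\theta|y_0|)(1+\rho\theta|z_0|)}.
\]
This bound is symmetric, so it suffices to sum it over $|z_0|\le|y_0|\lesssim\rho$.

Fix $z_0$ and a dyadic $P\lesssim\rho$. Distinct primitive vectors with lengths in $[P,2P)$ make angles $\gtrsim P^{-2}$, so $O(1+uP^2)$ of them have $\theta\le u$. Their total is therefore
\[
\lesssim\frac1{P|z_0|}\sum_{k\ge0}\frac1{(1+k)(1+k|z_0|/P)}\lesssim\frac{\log(2+P/|z_0|)}{P|z_0|}.
\]
Summing over dyadic $P\ge|z_0|/2$ gives $O(|z_0|^{-2})$. Summing over $z_0$ gives $O(\ell(\rho))$.
\end{proof}

\begin{lemma}\label{annulus}
Let $K\ge2$ and $\gamma\le r\le1$. Let $v\ge0$ be smooth and supported in $[1/2,2]$, with derivatives of orders $0,\dots,3K+1$ bounded by one. Let $h(w)=\pr(w+r\eta_1\le x_0)$ for any $x_0$. Then
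\[
\big|\E\{v(|S|/r)\,h(W)\,(\bar F-\tilde F)(|S|)\}\big|\lesssim r^{2K}\{\gamma+\omega_K(\gamma/r)\}.
\]
\end{lemma}

\begin{proof}
Put $\rho=r/\gamma$ and $\epsilon=\rho^{-2}$.

\emph{First, we smooth.} Let $k_0$ be the density of $\eta$, let $k_1=k_0*(1+|\cdot|)^{-K-1}$, and let $k_j^\epsilon=\epsilon^{-K}k_j(\cdot/\epsilon)$. Let $B_s$ be the centered ball of radius $s\in[1/2,2]$, and $\mu_s$ the surface measure on its boundary. Give $\I_{B_s}$ the value $1/2$ on the boundary. Then
\[
|\I_{B_s}-\I_{B_s}*k_0^\epsilon|(x')\lesssim\big(1+\big||x'|-s\big|/\epsilon\big)^{-K-1}\lesssim\epsilon\,(\mu_s*k_1^\epsilon)(x').
\]
The second inequality follows by integrating over the cap of radius $\epsilon$ nearest to $x'$. Define
\[
g_0(x,x')=v(|x|)(\I_{B_{|x|}}*k_0^\epsilon)(x'),\qquad g_1(x,x')=\epsilon\,v(|x|)(\mu_{|x|}*k_1^\epsilon)(x').
\]
Put $\nu(\xi)=|\E\{h(W)e^{i\xi\cdot S}\}|$ and $\nu'(\xi)=e^{-\Psi(0,\xi)/4}$. We have $(\bar F-\tilde F)(rs)=(\E-\tilde\E)\I_{B_s}(S'/r)$ for an independent copy $S'$ of $S$, and $v,h\ge0$. By Fourier inversion, the quantity in the lemma is therefore at most $Cr^{2K}$ times
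\begin{equation}\label{double}
\iint\nu(\xi)\big\{|\hat g_0(r\xi,r\xi')|\,|\delta(0,\xi')|+|\hat g_1(r\xi,r\xi')|\,\nu'(\xi')\big\}\,d\xi\,d\xi'.
\end{equation}

\emph{Second, we bound the kernels.} Write $a=|\lambda|$, $a'=|\lambda'|$ and $d=|a-a'|$. Both $\hat g_j(\lambda,\lambda')$ vanish for $a'>\rho^2$. We claim that
\begin{equation}\label{kernel}
|\hat g_0|\lesssim\frac{\min\{1,\ d+(1+a')^{-1}\}}{(1+a')^K(1+d)^{2K+1}},\qquad
|\hat g_1|\lesssim\frac{\rho^{-2}}{(1+a')^{K-1}(1+d)^{2K+1}}.
\end{equation}
Up to bounded factors, the two transforms are $\int v(s)\hat\mu_s(\lambda)\hat\I_{B_s}(\lambda')\,ds$ and $\epsilon\int v(s)\hat\mu_s(\lambda)\hat\mu_s(\lambda')\,ds$.

By the standard Bessel asymptotics (Stein 1993, Chapter VIII), $\hat\mu_1$ and $\hat\I_{B_1}$ at radius $z$ have the form $\sum_\pm e^{\pm iz}A_\pm(z)$ with $A_\pm^{(l)}(z)=O\{(1+z)^{-\kappa-l}\}$. Here $\kappa=(K-1)/2$ and $(K+1)/2$, respectively. Integrate by parts $3K+1$ times when $d\ge1$, and use $1+a'\le(1+a)(1+d)$. This gives \eqref{kernel}, except for $\hat g_0$ when $d\le1$ and $a'\ge2$.

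In that case we use the leading terms. They are multiples of $z^{-\kappa}\cos(z-\vartheta)$ and $z^{-\kappa}\sin(z-\vartheta)$, respectively, with the same phase $\vartheta=(K-1)\pi/4$ and with errors $O(z^{-\kappa-1})$. Now
\[
2\cos(sa-\vartheta)\sin(sa'-\vartheta)=\sin\{s(a'-a)\}+\sin\{s(a+a')-2\vartheta\}.
\]
The first term is $O(d)$, and the second integrates to $O(1/a')$. This proves \eqref{kernel}.

\emph{Third, we bound the weights.} By \eqref{inv} with $t_1=1$, and by \eqref{holder},
\[
\nu(\xi)\lesssim e^{-c\Psi(0,\xi)}+\int_{1\le|t|\le1/r}e^{-\Psi(t,\xi)/4}\frac{dt}{|t|}.
\]
Let $\Lambda(\xi)=r\sqrt{\Psi(0,\xi)}+r^2\Psi(0,\xi)$. Since $\sqrt{\Psi(0,\xi)}\le|t|+\sqrt{\Psi(t,\xi)}$, we have $\Lambda(\xi)\lesssim r|t|\{1+\Psi(t,\xi)\}$ for $1\le|t|\le1/r$. By Lemma \ref{cf}(iv), on every ball of radius $O(1/\gamma)$,
\begin{equation}\label{local}
\int(\nu+\nu')\lesssim1,\qquad\int\Lambda\,(\nu+\nu')\lesssim r.
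\end{equation}

\emph{Finally, we estimate \eqref{double}}, now with $a=r|\xi|$ and $a'=r|\xi'|$. There are three regions.

(a) If $|\xi'|\le1/(8\gamma)$, then $\int\nu(\xi)(1+d)^{-2K-1}d\xi\lesssim1$ by \eqref{local}. By Lemma \ref{cf}(iii), this region contributes $O(\gamma+\rho^{-2})$. In the other regions we use only $|\delta(0,\cdot)|\lesssim\nu'$.

(b) If $|\xi'|>1/(8\gamma)$ and $|\xi|/|\xi'|\notin[1/2,2]$, then $d\gtrsim\rho(1+|\gamma\xi|+|\gamma\xi'|)$. Summing over cubes of side $1/\gamma$ in $\R^{2K}$ gives $O(\rho^{-2})$.

(c) There remains the region $|\gamma\xi|\asymp|\gamma\xi'|\in[1/8,\rho]$. Let $\Gamma$ be as in Lemma \ref{lattice}, and let $m,m'$ be its points nearest to $\gamma\xi,\gamma\xi'$. Put $L=1+|m|+|m'|$ and $x=\rho\big||m|-|m'|\big|$. Then $a'\asymp\rho L$ and $L\lesssim\rho$.

For each pair $(\xi,\xi')$, with probability at least $1/2$ we have $|d-x|\lesssim r\sqrt{\Psi(0,\xi)}+r\sqrt{\Psi(0,\xi')}$. On this event, with $\Lambda=\Lambda(\xi)+\Lambda(\xi')$,
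\[
\Theta(d)\lesssim\Theta(x)+\Lambda(1+x)^{-2},\qquad(1+d)^{-2}\lesssim(1+\Lambda)(1+x)^{-2}.
\]
These follow from the mean value theorem if $|d-x|\le1$, and from $1+x\le(1+d)(1+|d-x|)$ otherwise. So the integrand is at most twice the expectation over $\Gamma$ of the bound obtained by inserting these inequalities in \eqref{kernel}.

For fixed $\Gamma$, the set of $\xi$ assigned to a given $m$ lies in a ball of radius $O(1/\gamma)$. By Fubini's theorem and \eqref{local}, the region contributes at most a constant times
\[
\sup_\Gamma\sum_{m,m':\,L\lesssim\rho}\bigg[\frac{\Theta(x)}{(\rho L)^K}+\Big\{\frac{r+\rho^{-1}}{(\rho L)^K}+\frac{\rho^{-2}}{(\rho L)^{K-1}}\Big\}\frac1{(1+x)^2}\bigg].
\]
Apply Lemma \ref{count}(ii) to the first term, and Lemma \ref{count}(i) on dyadic ranges of $L$ to the others. The result is
\[
\lesssim\rho^{-2}\ell(\rho)+(r+\rho^{-1})\rho^{-2}\ell(\rho)^2\lesssim\omega_K(1/\rho)+r/\rho,
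\]
and $r/\rho=\gamma$.
\end{proof}

\subsection{The two-draw term when $K=1$}

In this subsection, constants may depend on a lower bound for $pq$.

\begin{lemma}\label{one}
Let $K=1$, $T\ge T_0$ and $r=1/T\ge C_0\gamma$, with $C_0$ large enough. With $h$ as in Lemma \ref{annulus},
\[
\big|\E\{\phi_2(S/r)\,h(W)\,(\bar F-\tilde F)(|S|)\}\big|\lesssim\gamma r^2+\gamma^2.
\]
\end{lemma}

\begin{proof}
By Lemmas \ref{ball} and \ref{cf}(v), replacing $\tilde F$ by $F^\circ$ costs $O(\gamma r^2)$, and the event $S=0$ contributes $O(\gamma^2)$.

Let $Z'$ be an independent copy of $Z$, with imbalance $S'$. The function $e(x)=\{\sgn x-\E\sgn(x+8\gamma\eta)\}/2$ is odd, and $\E|e(S\pm S')|\lesssim\gamma$ by Lemma \ref{cf}(v). For $S\ne0$,
\[
(\bar F-F^\circ)(|S|)=\sgn(S)\,\E\{e(S+S')+e(S-S')\mid Z\}.
\]
Put $\phi(x)=\sgn(x)\phi_2(x)$, and let $\mathcal F$ be generated by $Z+Z'$ or by $Z-Z'$. The corresponding variable $S\pm S'$ is $\mathcal F$-measurable. It thus suffices to show that, outside an $\mathcal F$-measurable event of probability $O(\gamma^2)$,
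\begin{equation}\label{condgoal}
|\E\{\phi(S/r)h(W)\mid\mathcal F\}|\lesssim r^2+\gamma.
\end{equation}

Let $D=\{j:Z_j\ne Z_j'\}$ in the first case, and $D=\{j:Z_j=Z_j'\}$ in the second. Given $\mathcal F$, the assignment $Z$ is fixed outside $D$ and is a simple random sample within $D$. We claim that, outside an event of probability $O(\gamma^2)$, the following hold: $|D|\ge cn$, the sampling fraction within $D$ lies in $[c,1-c]$, and $\sum_{j\in D}b_jb_j^\top\succeq cI$. Here $b_j$ is as in the proof of Lemma \ref{cf}.

The first two statements follow from Chebyshev's inequality for the hypergeometric variable $Z\cdot Z'$, since $1/n\le\gamma^2$. For the third, keep only the $j$ with $|b_j|\le C\gamma$. As $\sum_j|b_j|^3\lesssim\gamma$, these satisfy $\sum b_jb_j^\top\succeq I$ for large $C$, and $\sum|b_j|^4\lesssim\gamma^2$. Given its size, $D$ is itself a simple random sample, so Chebyshev's inequality applies to each matrix entry.

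On this good event, with $\bar a_D$ the mean over $D$,
\[
\sum_{j\in D}\{\zeta\cdot(a_j-\bar a_D)\}^2=\min_\theta\sum_{j\in D}\{(\zeta,\theta)\cdot b_j\}^2\ge c|\zeta|^2.
\]
The proofs of Lemma \ref{cf}(i) and (ii), applied within $D$, then give $|\E(e^{i\zeta\cdot U}\mid\mathcal F)|\lesssim e^{-c|\zeta|^2}$ for $|\zeta|\le c_1/\gamma$. In particular, Lemma \ref{cf}(v) holds conditionally. Also $\Var(W\mid\mathcal F)\lesssim1$. Take $C_0\ge2/c_1$.

Since $\phi$ has bounded variation, replacing $S$ by $S^\circ=S+2\gamma\eta/c_1$ in \eqref{condgoal} costs $O(\gamma)$. Center $W$ at its conditional mean, which only changes $x_0$. Then \eqref{inv} and the argument for \eqref{holder} give
\[
|\E\{h(W)e^{i\xi S^\circ}\mid\mathcal F\}|\lesssim e^{-c\xi^2}\qquad\text{for all }\xi.
\]
So the conditional law of $S^\circ$, weighted by $h(W)$, has a density with derivative $O(1)$. As $\phi$ is odd, the integral of $\phi(s/r)$ against this density is $\lesssim\int|s\phi(s/r)|\,ds\lesssim r^2$. This proves \eqref{condgoal}.
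\end{proof}

\subsection{Proof of Theorem \ref{upper}}

If $T<T_0$, the theorem follows from \eqref{old}, because $\sigma\le1$. If $r_T<C_0\gamma$, it is trivial. So assume $T\ge T_0\ge6$ and $r_T\ge C_0\gamma$, where $C_0\geq 1$.

Let $w(u)=T(1-u)^{T-1}$. Breaking ties with independent uniform variables shows that the selected draw satisfies $H$ with probability
\[
\E\Big[\I_H\int_0^1w\{(1-u)F(|S|-)+uF(|S|)\}\,du\Big].
\]
The approximating probability is $\tilde\E[\I_Hw\{\tilde F(|S|)\}]$. By Taylor's formula, their difference is $I_1-I_2+I_3$, where
\[
I_1=T(\E-\tilde\E)\{\phi_1(S/r_T)\I_H\},\qquad I_2=T(T-1)\,\E\{\phi_2(S/r_T)\I_H(\bar F-\tilde F)(|S|)\},
\]
and $I_3$ is the second-order remainder. Lemma \ref{linear} bounds $I_1$.

For $I_3$, put $s_\wedge=\min(|S|,1)$. By Lemma \ref{ball}, both $F(|S|-)$ and $\tilde F(|S|)$ are at least $cs_\wedge^K-C\gamma^K$. Since $T\gamma^K\le1$, Lemmas \ref{ball} and \ref{cf}(v) give
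\[
|I_3|\lesssim T^3\gamma^2\,\E\{e^{-cTs_\wedge^K}(s_\wedge+\gamma)^{2K-2}\}\lesssim T^3\gamma^2r_T^{3K-2}=(\gamma/r_T)^2.
\]

The same two lemmas give $|I_2|\lesssim\gamma/r_T$, which is $O(\gamma/\sigma)$ if $\alpha\le r_T$. So let $\alpha>r_T$, in which case $\sigma\asymp\alpha$. For $r\ge\gamma$, put $h_r(x)=\pr(x+r\eta_1\le x_*/\alpha)$. Then $|\I_H-h_r(W)|$ is at most the conditional probability, given $U$, that $|W-x_*/\alpha|\le|S|/\alpha+r|\eta_1|$. By Lemma \ref{cf}(v),
\begin{equation}\label{replace}
\E\{|\I_H-h_r(W)|;\ |S|\le s\}\lesssim s^{K+1}/\alpha\qquad(s\ge r).
\end{equation}

If $K=1$, replace $\I_H$ by $h_{r_T}(W)$ in $I_2$. By \eqref{replace} and Lemma \ref{ball}, this costs $O(\gamma/\alpha)$. Lemma \ref{one} bounds what remains by $O(\gamma+T^2\gamma^2)$.

If $K\ge2$, take a smooth partition of unity $\sum_r\chi(s/r)=1$ on $s>0$, where $r$ is dyadic and $\chi\ge0$ is supported in $[1/2,2]$. The part of $I_2$ not covered by $\gamma\le r\le1$ lives on $|S|\le2\gamma$ or $|S|\ge1$. It is $O(T^2\gamma^{2K}+T^2e^{-cT}\gamma)=O\{(\gamma/r_T)^2+\gamma\}$.

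For each remaining $r$, Lemma \ref{weight} shows that $\chi(|S|/r)\phi_2(S/r_T)=Ce^{-cr/r_T}v(|S|/r)$ with $v$ as in Lemma \ref{annulus}. Replace $\I_H$ by $h_r(W)$, using \eqref{replace} and Lemma \ref{ball}, and then apply Lemma \ref{annulus}. These pieces sum to at most
\[
C\sum_r(r/r_T)^{2K}e^{-cr/r_T}\{\gamma/\alpha+\omega_K(\gamma/r)\}\lesssim\gamma/\alpha+\omega_K(\gamma/r_T),
\]
because $\omega_K(\gamma/r)\le\max(1,r_T^2/r^2)\,\omega_K(\gamma/r_T)$ and $2K>2$. This proves Theorem \ref{upper}. \qed

\section{Proof for the lower bound}

\subsection{A family of populations}

Fix an integer $J\ge1$, and let $m=\lfloor(n-2)/(8K+8)\rfloor$. Choose $e_0,\dots,e_K\in\Z^n$ with disjoint supports. The nonzero entries of each consist of $m$ copies of $(1,-1,J,-J)$, except that $e_1$ has one additional pair $(1,-1)$. Put
\[
Q=|e_0|^2,\qquad B=e_0\cdot Z,\qquad A=(e_1\cdot Z,\dots,e_K\cdot Z),\qquad s^2=\Var(B)=\frac{nQ}{4(n-1)}.
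\]
We take $n_1=n_0$ and $Y(1)=Y(0)=y$, where $y$ and the $K$ covariate columns form a basis of the span of the $e_k$. Then $|S_u^{-1}(u_i-\bar u)|^2$ is $n-1$ times the $i$th leverage of this span. It is thus at most $nJ^2/Q\le8(K+1)$ for large $n$, as the definition of $\mathcal P_n(R^2)$ requires.

In this section, $o(1)$ terms are for fixed $J$ as $n\to\infty$, uniformly in $T$. Other constants do not depend on $J$. With $\varphi_d$ the standard Gaussian density on $\R^d$, uniformly in integer $a$ and $b$,
\begin{equation}\label{llt}
s^{K+1}\pr(A=a,B=b)=\varphi_K(a/s)\varphi_1(b/s)+o(1),\qquad s^K\pr(A=a)=\varphi_K(a/s)+o(1).
\end{equation}
To see this, first let the $Z_i$ be independent fair coins. Then $(A,B,\sum_iZ_i)$ has uncorrelated coordinates and is a sum of $m$ i.i.d.\ blocks and a bounded independent term. Each block includes a unit with entry $1$ in each $e_k$ and a unit outside all supports, so the differences of its values generate $\Z^{K+2}$. Apply the classical lattice local limit theorem and condition on $\sum_iZ_i=n/2$.

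By \eqref{llt} and Scheff\'e's lemma, uniformly in $|a|\le n^{0.4}$, the law of $B$ given $A=a$ is within $o(1)$ in total variation of the centered discrete Gaussian law of scale $s$. Also, the law of $(A,B)$ is exactly invariant under a sign change of any one coordinate.

\subsection{Proof of Theorem \ref{lower}}

\emph{Part (i).} Take $J=1$, $y=e_0$, and covariates $\beta e_0/|e_0|+\alpha e_1/|e_1|,e_2,\dots,e_K$. The standardized estimator is $B/s\in s^{-1}\Z$. The approximating law is continuous and gives mass at least $3/4$ to $[-2\sigma,2\sigma]$. So some open gap of $s^{-1}\Z$ has mass at least $3/\{4(4\sigma s+2)\}$, and $D_n$ is at least half of this.

\medskip
\emph{Part (ii).} If $T\le n^{K/5}$, the claim follows from (i). So let $\kappa=T^{-1/K}<n^{-1/5}$. For $\epsilon\ge0$, take covariates $e_1+\epsilon e_0,e_2,\dots,e_K$ and outcome $y=e_0-\epsilon Qe_1/(Q+2)$. Then $R^2=0$, and with $\mu=Q/(Q+2+\epsilon^2Q)$,
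\[
s^2M=\mu(A_1+\epsilon B)^2+\sum_{k\ge2}A_k^2.
\]
We compare $\epsilon=0$ with the root $\epsilon_*\in(0,2\kappa/Q]$ of $\kappa(2/Q+\epsilon^2)=2\epsilon$. For $\epsilon=\epsilon_*$,
\begin{equation}\label{key}
s^2M=|A|^2+(1-\mu)\{-A_1^2+\kappa A_1B+\epsilon_*\kappa B^2/2\}.
\end{equation}
For $\epsilon=0$, the braces contain only $-A_1^2$. In both cases, $|\epsilon B|$ and $|y\cdot Z-B|$ are at most $\kappa<1/2$.

Let $z$ be the element of $\Z+1/2$ nearest to $s\Phi^{-1}(3/4)$, where $\Phi$ is the standard Gaussian distribution function. Then $|y\cdot Z|\le z$ if and only if $|B|\le z$. Let $\pi_0$ and $\pi_*$ be the probabilities of this event under the best-choice rerandomization for $\epsilon=0$ and $\epsilon=\epsilon_*$. Their Gaussian approximations are $1/2+o(1)$ and differ by $O(\epsilon_*^2)$. Hence
\begin{equation}\label{compare}
4\sup_{\mathcal P_n(0)}D_n\ge\pi_*-\pi_0-O(n^{-2}).
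\end{equation}

Suppose first that $T\ge C_1n^{K/2}$, and take $J=1$. By \eqref{llt}, if $C_1$ is large, then with probability at least $0.9$ some draw has $A=0$ and $|B|\le z$. For $\epsilon=\epsilon_*$, draws with $A=0$ have $s^2M=\mu\epsilon_*^2B^2<\mu/4$, and all others have $s^2M>\mu/4$. So $\pi_*\ge0.9$, and $D_n\ge0.1$.

Now let $n^{K/5}<T<C_1n^{K/2}$, and put $\rho=s\kappa$. Then $cJ\le\rho\le CJn^{0.3}$ and $T\,\pr(A=0)\asymp\rho^{-K}$. We will prove that, for $\rho$ above a constant,
\begin{equation}\label{gain}
\pi_*-\pi_0\ge\{c-C/\rho-o(1)\}\,\omega_K(1/\rho).
\end{equation}
Part (ii) then follows from \eqref{compare} on fixing $J$ large enough in terms of $K$.

Call the draws that minimize $|A|$ \emph{leaders}. By \eqref{llt} and Hoeffding's inequality, with probability $1-o(n^{-2})$ the leaders have $|A|\le n^{0.4}$ and all draws have $|B|\le n^{0.6}$. On this event, \eqref{key} gives $|s^2M-|A|^2|\lesssim(|A|^2+n^{0.8})/n$ for every draw. Since $|A|^2$ is an integer, both designs then select a leader.

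We may therefore analyze the rules that minimize $M$ among the leaders. We condition on the values of $A$ for all draws, with the leaders having $|A|\le n^{0.4}$. The values of $B$ are then independent. If there is one leader, the two rules agree. For $\epsilon=0$, the choice does not depend on the values of $B$.

\medskip
\emph{The case $K=1$.} Put $\lambda=T\,\pr(A=0)\asymp1/\rho$. For $\epsilon=\epsilon_*$, the rule minimizes $|B|$ if the leaders have $A=0$, and minimizes $\sgn(A)B$ otherwise. The conditional contribution to $\pi_*-\pi_0$ is as follows.
\begin{itemize}
\item With two leaders at zero, it is $3/4-1/2+o(1)$. This configuration has probability $\{1+o(1)+O(\lambda)\}\lambda^2/2$.
\item With two leaders away from zero, it is exactly zero. Indeed, for i.i.d.\ symmetric $X$ and $X'$, the variable $|\min(X,X')|$ has the law of $|X|$.
\item With three leaders away from zero, it is $(3/4)^3-(1/4)^3-1/2+o(1)=-3/32+o(1)$.
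\end{itemize}
Let $p_a=\pr(|A|=a)$ and $\bar p=\max_ap_a$, so that $T\bar p\le\{2+o(1)\}\lambda$. Comparison with a Riemann sum bounds the probability of at least $j$ leaders by
\[
\binom Tj\sum_ap_a^j\,\pr(|A|\ge a)^{T-j}\le\binom Tj\bar p^{\,j-1}\Big(\frac1{T-j+1}+\bar p\Big)\le\frac{(T\bar p)^{j-1}(1+T\bar p)}{j!}.
\]
Three leaders at zero, or four or more leaders, have probability $O(\lambda^3)$. Therefore
\[
\pi_*-\pi_0\ge\Big\{\frac14\cdot\frac12-\frac3{32}\cdot\frac23-o(1)-O(\lambda)\Big\}\lambda^2=\Big\{\frac1{16}-o(1)-O(\lambda)\Big\}\lambda^2,
\]
which is \eqref{gain}.

\medskip
\emph{The case $K\ge2$.} By \eqref{llt} and \eqref{emm}, the probability of at least two leaders is
\[
\lesssim\rho^{-2K}\sum_{a,a'\in\Z^K:\,|a|=|a'|}e^{-c(|a|/\rho)^K}\lesssim\omega_K(1/\rho).
\]
A third leader adds a factor $O\{\rho^{-K}(1+|a|)^{K-1}\}$ to the summand. So three or more leaders have probability $O\{\omega_K(1/\rho)/\rho\}$. Within the errors allowed in \eqref{gain}, we may thus consider exactly two leaders and treat their values of $B$ as i.i.d.\ discrete Gaussian.

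Let $u\ge u'$ be their values of $|A_1|$, and put $D=u^2-u'^2$. The choice matters only if their values of $|B|$ are $b$ and $b'$, in some order, with $b\le z<b'$. Both orders are equally likely. For $\epsilon=0$, the draw carrying $b$ wins with probability $1/2$. For $\epsilon=\epsilon_*$, the last term in \eqref{key} favors that draw. Averaging over the order and the signs, it wins with probability at least
\[
\frac12+\frac18\sum_\pm\big[\I\{\kappa|ub\pm u'b'|\le D\}-\I\{\kappa|ub'\pm u'b|\le D\}\big].
\]
Each bracket is nonnegative, because $(ub'\pm u'b)^2-(ub\pm u'b')^2=D(b'^2-b^2)\ge0$.

Call the pair of leaders \emph{good} if $u\ge\rho$, $u'\le u/2$ and $|A|\le C\rho$. Then $b_0=D/(\kappa u)$ lies in $[3s/4,Cs]$, and $3s/4>z$. With probability at least $c$, we have $b<\min(z,b_0/4)$ and $b_0<b'<3b_0/2$. In that case the bracket with the plus sign equals one.

Each good pair of values $(a,a')$ occurs as the pair of leaders with probability $\gtrsim\rho^{-2K}$. So it remains to exhibit $c\rho^{2K-2}\ell(\rho)$ good pairs. We take $(a,a')=(g+g',g-g')$, where $g,g'\in\Z^K$ are orthogonal, have length $O(\rho)$, and have first coordinates in $[\rho,3\rho]$.

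If $K=2$, let $g$ be a multiple of $(k,l)$ and $g'$ a multiple of $(l,-k)$, with $k,l$ coprime and $1\le k\le l\le\min(2k,\rho)$. This gives at least $\sum\rho^2/(kl)\gtrsim\rho^2\log\rho$ pairs.

If $K\ge3$, choose $g$ with coprime $g_2,g_3\in[\rho,2\rho]$, in $\gtrsim\rho^K$ ways. Choose $g_1',g_4',\dots,g_K'$ in $\gtrsim\rho^{K-2}$ ways. The equation $g\cdot g'=0$ then has an integer solution with $0\le g_2'<g_3$, and hence with $|g_3'|\lesssim\rho$.

This proves \eqref{gain}, and so part (ii). The last statement of Theorem \ref{lower} follows from (i), (ii) and Theorem \ref{upper}. \qed

\section{Proof for the optimal number of tries}

\begin{proof}[\bf Proof of Theorem \ref{ideal}]
Constants here may depend on $\bar R^2$. Let $d(R^2)$ be the Kolmogorov distance between $\alpha\varepsilon_0+\beta L_{K,T}$ and $\alpha\varepsilon_0$, so that $|D_n^*-d(R^2)|\le D_n$. Since $L_{K,T}$ is symmetric, a second-order expansion of $\Phi$ and Lemma \ref{weight} give $d(R^2)\lesssim v_{K,T}\lesssim T^{-2/K}$ for $R^2\le\bar R^2$. Also $n^{-1/2}\le T^{-2/K}+T^{2/K}/n$. The upper bound now follows from Theorem \ref{upper}.

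Next, $\pr(|\varepsilon_0|\le1)-\pr(|\varepsilon_0+x|\le1)\gtrsim\min(x^2,1)$ for all $x$. So Lemma \ref{weight} gives $d(\bar R^2)\gtrsim T^{-2/K}$. When $R^2=0$ we have $D_n^*=D_n$, and hence $\sup_{\mathcal P_n}D_n^*\gtrsim\sup_{\mathcal P_n}D_n$ by Theorem \ref{lower}. It follows that
\[
T^{-2/K}\lesssim d(\bar R^2)\le\sup_{\mathcal P_n}D_n^*+\sup_{\mathcal P_n}D_n\lesssim\sup_{\mathcal P_n}D_n^*.
\]
Together with Theorem \ref{lower}(ii), this gives the lower bound. Finally, $T^{-2/K}$ decreases in $T$ and $\omega_K(T^{1/K}/\sqrt n)$ increases. The two have the same order exactly when $T\asymp T_n^*$, which gives the last two statements.
\end{proof}

\end{document}
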